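# What Should the Pre-Transformer Compute? The Exact Optimum of AlgoFormers with Frozen Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve regression problems in context, and looping a block lets them do so iteratively. In the AlgoFormer of Gao et al. (2025), a pre-transformer evaluates a hidden representation, and a looped transformer then runs gradient descent with an attention pattern that never changes. We ask how well a model with such frozen attention can do when the token-wise pre-transformer, the attention kernels and the width are all unrestricted. For decoder-based models, we find the minimal risk after $t$ loops on $n$ examples exactly, for every representation, covariate distribution, prior covariance and noise level. It obeys a matrix form of Pascal's rule, and one model attains it for all prompt lengths and all trained loop counts at once. Without noise, and for $m$ features with a density, the optimal keys tend to those given by a Forster transform of the representation. The optimal relative risk is then $1/\sum_{s\le t}\binom ns(m-1)^{-s}$ up to a constant factor, and exactly so for isotropic Gaussian tasks. We also solve the encoder-based problem for those tasks, where removing the causal mask replaces $(m-1)^s$ by $\binom{m-1}{s}$.

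## 1 Introduction

Transformers trained on regression prompts predict about as well as classical estimators (Garg et al., 2022), and their layers can emulate gradient descent (von Oswald et al., 2023). Looped transformers build the iteration into the architecture (Giannou et al., 2023; Yang et al., 2024). The AlgoFormer (Gao et al., 2025) surrounds the loop with a pre-transformer and a post-transformer. Its first example is regression with representation, also studied by Guo et al. (2024), where the label is a linear function of a fixed feature map $\Phi^*(x)$. There the pre-transformer computes $\Phi^*$ and the loop fits the linear function.

Less is known about which weights are optimal. For one layer of linear attention and Gaussian covariates, the optimum is a preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). Kim and Suzuki (2024) train a feature map in front of one such layer. For deeper models, Ahn et al. (2023) and Cheng et al. (2024) study stationary points, Gatmiry et al. (2024) approximately locate the minimizer of a looped linear model on Gaussian data, and Bordelon et al. (2025) derive high-dimensional scaling laws. Under a causal mask, Ding et al. (2024) show that the usual gradient descent construction converges to online gradient descent and not to least squares. To our knowledge, no exact finite-sample optimum is known at arbitrary depth when the preprocessing is also free.

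In this paper, we find that optimum for the class of loops that contains the AlgoFormer's basic construction, namely those whose attention pattern is fixed by the pre-transformer. For decoders, the solution needs only second moments and describes the predictions of every global minimizer of the AlgoFormer training loss. It also identifies a task for each module. The pre-transformer normalizes and preconditions every example, the loop averages corrections along the prompt, and the post-transformer normalizes and reads out the estimate.

## 2 Motivation and Problem Setting

In this section, we specify the task, the class of models and the loss.

### 2.1 Preliminaries

Let $x_1,x_2,\dots$ be i.i.d., and let $\phi_i=\Phi^*(x_i)\in\mathbb R^m$ with $m\ge2$. The labels are
$$y_i=a^\top\phi_i+\epsilon_i .$$
The weight $a$, the covariates and the noise variables are mutually independent. The weight has mean zero and covariance $C_0\succ0$. Each $\epsilon_i$ has mean zero and variance $\sigma^2\ge0$. We write $\phi$ for a generic feature vector, and assume only that $\Sigma=\mathbb E[\phi\phi^\top]$ is finite and invertible.

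A prompt contains $n$ examples and a query $x_{n+1}$, whose label slot is set to zero. We use one token per example, since the pre-transformer of Gao et al. pairs each covariate with its label.

### 2.2 AlgoFormers with Frozen Attention

The loop in Lemma A.2 of Gao et al. emulates the residual update
$$h_j\leftarrow h_j-\frac\eta n\sum_{i\le n}(\phi_j^\top\phi_i)\,h_i .$$
Its keys and queries come from the pre-transformer, and only the values evolve. We keep this structure and free everything else. A *frozen AlgoFormer* has states $h_j^t\in\mathbb R^D$ and takes the form
$$
\begin{aligned}
\mathrm{TF}_{\rm pre}:&\quad h_j^0=b_j(x_j)+c_j(x_j)\,y_j,\\
\mathrm{TF}_{\rm loop}:&\quad h_j^t=\textstyle\sum_i K_{ji}^t(x_j,x_i)\,h_i^{t-1},\\
\mathrm{TF}_{\rm post}:&\quad \hat y_{n,t}=o_{n+1}^t(x_{n+1})^\top h_{n+1}^t .
\end{aligned}\tag{1}
$$
The sum runs over $i\le j$ in a decoder and over all positions in an encoder. The width $D$ is arbitrary. The vectors $b,c,o$ and the matrices $K$ are arbitrary measurable functions. The diagonal term $K_{jj}^t$ accounts for residual connections and for feed-forward maps that are linear in the state.

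Equation (1) allows any number of heads, any positional encoding and any unnormalized attention kernel. It also allows the weights to depend on $t$, so our lower bounds cover untied layers.

Unrolling (1) writes $\hat y_{n,t}$ as a sum over walks $j_0,\dots,j_t=n+1$. Each walk contributes a label-free term and a term proportional to $y_{j_0}$. We require these terms to be square-integrable, which is automatic for bounded coefficients.

### 2.3 Training Objective

The risk after $t$ loops on $n$ examples is
$$R_{n,t}=\mathbb E\big(\hat y_{n,t}-a^\top\phi_{n+1}\big)^2 .$$
The *relative risk* is $R_{n,t}/\operatorname{tr}(\Sigma C_0)$. Up to constants, the AlgoFormer is trained on
$$\mathcal L=\sum_{t=T_0}^{T}\sum_{n=0}^{N-1}R_{n,t}.\tag{2}$$
We write $R^*_{n,t}$ for the infimum of $R_{n,t}$ over decoder-based frozen AlgoFormers.

## 3 Expressive Power

In this section, we first minimize (2) for an arbitrary task. We then evaluate the minimum for noiseless labels and identify the limiting pre-transformer. All models in this section are decoder-based.

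### 3.1 Regression with Representation

For $C\succ0$, and with the convention $0/0=0$, define
$$
J(C)=\mathbb E\frac{\phi\phi^\top}{\sigma^2+\phi^\top C\phi},\qquad
\psi_C(\phi)=\frac{J(C)^{-1}\phi}{\sigma^2+\phi^\top C\phi},\qquad
H(C)=J(C)^{-1}-C .
$$
We call $\psi_C(\phi)$ the *key* of an example. If an estimate $\hat a$ has error covariance $C$, a fresh example turns it into the unbiased estimate $\hat a+\psi_C(\phi)(y-\phi^\top\hat a)$, whose error covariance is $H(C)\succ0$.

Starting from $C_{0,t}=C_{n,0}=C_0$, define deterministic matrices by
$$
C_{n,t}^{-1}=C_{n-1,t}^{-1}+H(C_{n-1,t-1})^{-1}.\tag{3}
$$
Starting from $\hat a_{0,t}=\hat a_{n,0}=0$, define estimates by
$$
\hat a_{n,t}=C_{n,t}\sum_{i=1}^nH(C_{i-1,t-1})^{-1}\Big[\hat a_{i-1,t-1}+\psi_{C_{i-1,t-1}}(\phi_i)\big(y_i-\phi_i^\top\hat a_{i-1,t-1}\big)\Big].\tag{4}
$$

**Theorem 3.1.** *Every decoder-based frozen AlgoFormer satisfies, for all $n,t\ge0$,*
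$$
R_{n,t}=\operatorname{tr}(\Sigma C_{n,t})+\mathbb E\big(\hat y_{n,t}-\phi_{n+1}^\top\hat a_{n,t}\big)^2 .
$$
*For every $T$, there is such a model, of width $(m+1)(T+1)$ and with weights independent of $t$, for which the last term vanishes for all $n$ and all $t\le T$. Hence $R^*_{n,t}=\operatorname{tr}(\Sigma C_{n,t})$. A model minimizes (2) if and only if $\hat y_{n,t}=\phi_{n+1}^\top\hat a_{n,t}$ almost surely for every pair $(n,t)$ in that sum.*

**Remarks.** See Appendix A.1 for the proof. In each loop, every token corrects its estimate using its own example, and attention takes a precision-weighted average of the earlier tokens. Different prompt lengths and loop counts never compete in the loss.

For $t\ge n$, Equation (3) reduces to $C\leftarrow C-CJ(C)C$. Averaged Riccati recursions of this kind are classical in filtering with random observations (e.g., Sinopoli et al., 2004). The new content is the dependence on the number of loops and the optimality over all of (1).

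The proof also gives the lower bound $R^*_{n,n}$ at every depth when $K^t_{ji}$ may depend on all of $x_i,\dots,x_j$. This covers delta-rule layers (Schlag et al., 2021) whose keys, queries and gates are token-wise functions of the covariates.

### 3.2 Noiseless Labels

A *Forster transform* of the representation is an invertible matrix $U$ such that the unit vector $U^\top\phi/\|U^\top\phi\|$ has second moment $I/m$ (Barthe, 1998; Forster, 2002). Equivalently, $B=UU^\top$ is the inverse of a scatter matrix in the sense of Tyler (1987). Such a transform exists whenever every hyperplane through the origin has probability zero (Lemma A.3). The associated key is
$$\psi_*(\phi)=\psi_B(\phi)=\frac{m\,B\phi}{\phi^\top B\phi}.$$

With this key, the loop can be made narrow. Start from $z_j=1$ and $w_j=0$, and repeat the simultaneous update
$$
z_j\leftarrow1+\frac1{m-1}\sum_{i<j}z_i,\qquad
w_j\leftarrow\frac1{m-1}\sum_{i<j}\Big[w_i+\psi_*(\phi_i)\big(z_iy_i-\phi_i^\top w_i\big)\Big].\tag{5}
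$$
The post-transformer outputs $\phi_{n+1}^\top w_{n+1}/z_{n+1}$. This model uses $3m+2$ coordinates per token, prefix sums and token-wise products, and its update depends on neither $n$ nor $t$. It is an instance of (1) because the numbers $z_j$ are deterministic. We denote its risk by $R^{\rm F}_{n,t}$.

For $r>1$, put
$$
Z_{n,t}(r)=\sum_{s=0}^t\binom ns(r-1)^{-s}=\frac{\mathbb P\big(\mathrm{Bin}(n,1/r)\le t\big)}{(1-1/r)^n}.
$$

**Theorem 3.2.** *Let $\sigma=0$, suppose that a Forster transform exists, and let $c_1B\preceq C_0\preceq c_2B$ with $c_1>0$. Then, for all $n,t\ge0$,*
$$
\frac{c_1\operatorname{tr}(\Sigma B)}{Z_{n,t}(m)}\le R^*_{n,t}\le R^{\rm F}_{n,t}\le\frac{c_2\operatorname{tr}(\Sigma B)}{Z_{n,t}(m)} .
$$
*In particular, if $C_0$ is proportional to $B$, then (5) is exactly optimal for all $n$ and $t$, with relative risk $1/Z_{n,t}(m)$.*

**Remarks.** See Appendix A.2 for the proof. The conditioning and the tails of the representation affect only a prefactor that is independent of $n$ and $t$. In contrast, a gradient step on $\Phi^*$ itself has infinite risk when $\mathbb E\|\phi\|^4=\infty$.

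A nonlinear pre-transformer helps even when $\Phi^*$ is the identity. For isotropic Gaussian tasks, one optimally tuned gradient step has relative risk $(m+1)/(n+m+1)$, whereas one loop of (5) has $(m-1)/(n+m-1)$.

By Markov's inequality, $Z_{n,t}(m)$ is within a factor of two of its limit once $t\ge2n/m$. The limiting rate $(1-1/m)^n$ is that of the randomized Kaczmarz method on isotropic directions (Strohmer and Vershynin, 2009). No frozen decoder has a better rate, whatever its width or depth. This extends the obstruction of Ding et al. (2024) from one construction to the entire class.

Unrolling (5) gives ordered products of centered rank-one matrices. The use of increasing indices to compute such statistics efficiently appears in Kong and Valiant (2018).

### 3.3 The Optimal Pre-Transformer

The exact optimizer (4) uses keys that depend on the position, the loop count and the prior. The next theorem shows that this dependence disappears in the limit.

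**Theorem 3.3.** *The following hold for every prior covariance $C_0\succ0$.*

*(a) If $\sigma=0$ and $\phi$ has a density, then $\psi_{C_{n,t}}\to\psi_*$ pointwise as $\min(n,t)\to\infty$.*

*(b) If $\sigma>0$ and $t\ge1$, then $\psi_{C_{n,t}}(\phi)\to\Sigma^{-1}\phi$ as $n\to\infty$. Moreover, $\lim_n nR^*_{n,t}=\sigma^2m$ for every $t\ge2$, and the limit is strictly larger for $t=1$.*

**Remarks.** See Appendix A.3 for the proof. When label noise dominates the estimation error, the pre-transformer should whiten the representation. Without noise, it should remove the length of each feature vector and make the directions isotropic. With noise, two loops are necessary and sufficient to reach the classical efficient rate $\sigma^2m/n$.

## 4 Extensions and Further Analysis

In this section, we remove two restrictions of Theorem 3.2: the existence of a Forster transform, and the causal mask.

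### 4.1 Degenerate Representations

The output of a ReLU network can lie in a proper subspace with positive probability, and a Forster transform may then fail to exist. Define the *effective dimension*
$$
\rho=\sup_{V\subsetneq\mathbb R^m}\frac{\operatorname{codim}V}{\mathbb P(\phi\notin V)},
$$
where $V$ ranges over linear subspaces. Taking $V=\{0\}$ shows that $\rho\ge m$. Also $\rho<\infty$, because $\mathbb P(\phi\notin V)\ge\lambda_{\min}\big(\mathbb E[\phi\phi^\top/\|\phi\|^2]\big)>0$.

**Theorem 4.1.** *Let $\sigma=0$ and $1<r_1<\rho<r_2$. There are constants $c_1,c_2>0$, independent of $n$ and $t$, such that*
$$
\frac{c_1}{Z_{n,t}(r_1)}\le R^*_{n,t}\le\frac{c_2}{Z_{n,t}(r_2)} .
$$
*In particular, the optimal risk with unlimited loops satisfies $(R^*_{n,n})^{1/n}\to1-1/\rho$.*

**Remarks.** See Appendix A.4 for the proof. After optimal preprocessing, the exponential rate depends only on the mass that the representation places on subspaces. For example, one ReLU feature that is active with probability $p$ forces $\rho\ge1/p$.

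### 4.2 Encoder-based Transformer

We say that a predictor has *degree at most $t$* if it is a sum of square-integrable functions, each depending on the query and on at most $t$ of the examples $(x_i,y_i)$. The functions may be nonlinear in the labels. Every frozen encoder with $t$ loops has degree at most $t$. So do $t$ steps of gradient descent or momentum on the least-squares loss, with deterministic step sizes and preconditioners.

**Theorem 4.2.** *Let $\sigma=0$ and $a\sim\mathcal N(0,I)$. In each of the following cases, the minimal relative risk among predictors of degree at most $t$ is $1/W_{n,t}$. This is also the infimum over encoder-based frozen AlgoFormers with $t$ loops.*

*(a) If the law of $\phi$ is rotation-invariant, $\phi\ne0$ almost surely, and $t\le m-1$, then*
$$W_{n,t}=\sum_{s=0}^t\binom ns\Big/\binom{m-1}{s}.$$

*(b) If $\phi$ is uniform on the standard basis of $\mathbb R^m$, then $W_{n,t}=Z_{n,t}(m)$.*

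**Remarks.** See Appendix A.5 for the proof. The optimal predictor is a signed combination of minimum-norm interpolants of subsamples of size at most $t$. The argument uses the decomposition of Hoeffding (1948). Estimation under a degree constraint was studied by Schramm and Wein (2022), and degree counted in samples by Brennan et al. (2021).

Theorems 3.2 and 4.2(a) give the exact cost of the causal mask on isotropic Gaussian tasks. For fixed $t$, as $m\to\infty$ with $n/m\to\alpha$, the optimal relative risks tend to
$$
\Big(\sum_{s\le t}\alpha^s/s!\Big)^{-1}\ \text{(decoder)},\qquad\Big(\sum_{s\le t}\alpha^s\Big)^{-1}\ \text{(encoder)}.
$$

In the worst case, however, the mask costs nothing. Model (5) has relative risk $1/Z_{n,t}(m)$ on every task of this subsection with $\mathbb E[\phi\phi^\top/\|\phi\|^2]=I/m$. By (b), no predictor of degree at most $t$ can guarantee less on all such tasks, even if it is tailored to each one.

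## 5 Numerical Illustration

We evaluate the formulas for noiseless isotropic Gaussian regression with $n=40$ and $m=20$, the sizes used by Gao et al. The entries are optimal relative risks. No models were trained.

| Loops $t$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Frozen decoder | 0.322 | 0.190 | 0.149 | 0.130 | 0.129 |
| Frozen encoder | 0.322 | 0.130 | 0.056 | 0.010 | $7.3\times10^{-5}$ |

The frozen decoder never goes below $0.95^{40}\approx0.1285$. Gao et al. report an error near $10^{-3}$ for their trained decoder on noiseless linear regression. If their data are isotropic with label variance at least one, that model cannot be described by any loop of the form (1).

## 6 Conclusion and Discussion

We have minimized the AlgoFormer training loss exactly over decoder-based models with frozen attention. The optimal risk follows the recursion (3). In the limit, the optimal pre-transformer applies a Forster transform when the labels are clean and the features have a density, and it whitens the features when the labels are noisy. Three limitations remain.

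First, the lower bounds require frozen, unnormalized attention and updates that are linear in the state. They do not cover data-dependent softmax denominators or the Newton construction of Gao et al. The decoder in their Theorem 4.2 places its iterate in the query, so only our Theorem 4.2 applies to it. Our decoder results show that some departure from (1) is necessary to reach least squares.

Second, we describe global minimizers of the population loss. We do not show that training finds them, or bound the size of a ReLU network that approximates the optimal keys.

Third, the encoder is solved for only two families of representations. An analogue of (3) for general encoders remains open.

## A Technical Proofs

**Notation.** We write $\preceq$ for the positive semidefinite order, $[n]=\{1,\dots,n\}$, $x_S=(x_i)_{i\in S}$ and $\Lambda_{n,t}=C_{n,t}^{-1}$. Pascal's rule gives
$$
Z_{n,t}(r)=Z_{n-1,t}(r)+\frac{Z_{n-1,t-1}(r)}{r-1},\qquad Z_{0,t}(r)=Z_{n,0}(r)=1.\tag{6}
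$$

### A.1 Proof for Theorem 3.1

For $C\succ0$, the integrand defining $J(C)$ is bounded, and $J(C)\succ0$ because $\Sigma\succ0$. The quantity $(\sigma^2+\|\phi\|^2)\|\psi_C\|^2$ is also bounded. Put $\xi_C=I-\psi_C\phi^\top$. This matrix is bounded, and it has mean zero because $\mathbb E[\psi_C\phi^\top]=I$. For symmetric $X$, define
$$
L_C(X)=\mathbb E\big[\xi_CX\xi_C^\top+\sigma^2\psi_C\psi_C^\top\big]
=\mathbb E\big[(\sigma^2+\phi^\top X\phi)\,\psi_C\psi_C^\top\big]-X .
$$
The first expression shows that $L_C$ is monotone in $X$.

**Lemma A.1.** *For all $C,C'\succ0$, we have $0\prec H(C)=L_C(C)\preceq L_{C'}(C)$. Consequently, $H$ is monotone.*

*Proof.* The matrix $C^{1/2}J(C)C^{1/2}$ is positive definite with trace at most one. Since $m\ge2$, all its eigenvalues are below one, so $H(C)\succ0$.

Let $v=\sigma^2+\phi^\top C\phi$. For every $C'$,
$$\mathbb E[v\,\psi_{C'}\psi_C^\top]=\mathbb E[\psi_{C'}\phi^\top]J(C)^{-1}=J(C)^{-1}.$$
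Taking $C'=C$ gives $L_C(C)=H(C)$. In general, the same identity gives
$$L_{C'}(C)-H(C)=\mathbb E\big[v(\psi_{C'}-\psi_C)(\psi_{C'}-\psi_C)^\top\big]\succeq0 .$$
Finally, if $C\preceq C'$, then $H(C)\preceq L_{C'}(C)\preceq L_{C'}(C')=H(C')$. ∎

Call a random variable an *$(n,t)$-term* if it is square-integrable and has the form $g(x_S)\,y_{\min S}$, with $S\subseteq[n]$ and $1\le|S|\le t$.

**Lemma A.2.** *The error $e_{n,t}=a-\hat a_{n,t}$ has the following properties.*

*(i) Each coordinate of $\hat a_{n,t}$ is a sum of $(n,t)$-terms.*

*(ii) $\mathbb E[e_{n,t}a^\top]=C_{n,t}$.*

*(iii) $\mathbb E[e_{n,t}\,y_{\min S}\mid x_S]=0$ whenever $S\subseteq[n]$ and $1\le|S|\le t$.*

*Proof.* The claims are immediate if $n=0$ or $t=0$. Otherwise we use induction on $n$. Abbreviate
$$C=C_{n-1,t-1},\quad e=e_{n-1,t-1},\quad e'=e_{n-1,t},\quad\psi=\psi_C(\phi_n),\quad\xi=I-\psi\phi_n^\top .$$
Separating the last summand of (4) gives
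$$\Lambda_{n,t}\hat a_{n,t}=\Lambda_{n-1,t}\hat a_{n-1,t}+H(C)^{-1}\big(\xi\,\hat a_{n-1,t-1}+\psi y_n\big).$$
Multiplying an $(n-1,t-1)$-term by a bounded function of $x_n$ gives an $(n,t)$-term, and $\psi y_n$ is square-integrable. This proves (i).

Combining the last display with (3), we obtain
$$
\Lambda_{n,t}e_{n,t}=\Lambda_{n-1,t}\,e'+H(C)^{-1}\tilde e,\qquad\tilde e=\xi e-\psi\epsilon_n .\tag{7}
$$
The vector $\tilde e$ has mean zero conditionally on $a$ and the first $n-1$ examples. Multiplying (7) by $a^\top$ and taking expectations gives $\Lambda_{n,t}\mathbb E[e_{n,t}a^\top]=I$, which is (ii).

For (iii), there are three cases.

*Case $n\notin S$.* The first term of (7) contributes zero by induction. The second contributes zero by the conditional mean of $\tilde e$.

*Case $n\in S$ and $|S|\ge2$.* Let $S'=S\setminus\{n\}$. Then $\min S'=\min S$ and $|S'|\le t-1$. By independence and induction,
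$$\mathbb E[e'y_{\min S}\mid x_S]=\mathbb E[e'y_{\min S'}\mid x_{S'}]=0,$$
$$\mathbb E[\tilde e\,y_{\min S}\mid x_S]=\xi\,\mathbb E[e\,y_{\min S'}\mid x_{S'}]=0 .$$

*Case $S=\{n\}$.* By (ii) for $e'$ and $e$,
$$\Lambda_{n-1,t}\,\mathbb E[e'y_n\mid x_n]=\phi_n,$$
$$\mathbb E[\tilde e\,y_n\mid x_n]=C\phi_n-(\sigma^2+\phi_n^\top C\phi_n)\psi=-H(C)\phi_n .$$
The two contributions to (7) cancel. ∎

**Proof for Theorem 3.1.** A walk in a decoder is nondecreasing. It visits at most $t$ of the first $n$ positions, and it starts at the smallest position it visits. Hence $\hat y_{n,t}$ is the sum of a square-integrable function of the covariates and of square-integrable terms $g(x_S,x_{n+1})\,y_{\min S}$ with $S\subseteq[n]$ and $1\le|S|\le t$. By Lemma A.2(i), $\phi_{n+1}^\top\hat a_{n,t}$ has the same form.

The variable $\phi_{n+1}^\top e_{n,t}$ is orthogonal to each labelled term, by Lemma A.2(iii) and the independence of $x_{n+1}$. It is also orthogonal to functions of the covariates, since given the covariates it is linear in the centered variables $a,\epsilon_1,\dots,\epsilon_n$. Therefore
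$$R_{n,t}=\mathbb E(\phi_{n+1}^\top e_{n,t})^2+\mathbb E(\hat y_{n,t}-\phi_{n+1}^\top\hat a_{n,t})^2 .$$
By Lemma A.2, $\mathbb E[e_{n,t}e_{n,t}^\top]=\mathbb E[e_{n,t}a^\top]=C_{n,t}$. So the first term equals $\operatorname{tr}(\Sigma C_{n,t})$.

For the construction, give token $j$ blocks $(w_j^{(s)},y_j^{(s)})\in\mathbb R^{m+1}$ for $0\le s\le T$. The pre-transformer sets $y_j^{(0)}=y_j$ and all other coordinates to zero. The loop clears block $0$ and simultaneously sets, for $1\le s\le T$,
$$y_j^{(s)}\leftarrow y_j^{(s-1)},$$
$$w_j^{(s)}\leftarrow C_{j-1,s}\sum_{i<j}H(C_{i-1,s-1})^{-1}\Big[w_i^{(s-1)}+\psi_{C_{i-1,s-1}}(\phi_i)\big(y_i^{(s-1)}-\phi_i^\top w_i^{(s-1)}\big)\Big].$$
This update has the form (1) and does not depend on $t$. After $t\le T$ loops, only block $t$ can be nonzero, and $w_j^{(t)}=\hat a_{j-1,t}$. The post-transformer returns $\phi_{n+1}^\top\sum_sw_{n+1}^{(s)}$.

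Every nonzero walk term is a product of $\phi_{n+1}^\top$, bounded matrices and a vector $\psi_C(\phi_i)y_i$ with $i\le n$, so it is square-integrable. This model minimizes every summand of (2), which gives the last assertion. ∎

### A.2 Proof for Theorem 3.2

Throughout this subsection, $\sigma=0$. For a matrix $U$ of full column rank, put
$$M_U=\mathbb E\frac{U^\top\phi\phi^\top U}{\|U^\top\phi\|^2}.$$
Part (b) of the next lemma is the classical existence theorem for Tyler's matrix (Tyler, 1987; Kent and Tyler, 1988). We include the usual variational argument because it also gives (a).

**Lemma A.3.** *Let $\phi$ be any random vector in $\mathbb R^k$.*

*(a) If $r\,\mathbb P(\phi\notin V)>\operatorname{codim}V$ for every proper subspace $V$, then $M_U\succeq I/r$ for some invertible $U$.*

*(b) If $\phi\ne0$ almost surely and $k\,\mathbb P(\phi\notin V)>\operatorname{codim}V$ for every nonzero proper subspace $V$, then $M_U=I/k$ for some invertible $U$.*

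*Proof.* In case (b), set $r=k$. On the set $\{B\succeq I\}$, consider
$$f(B)=r\,\mathbb E\Big[\mathbf 1_{\phi\ne0}\log\frac{\phi^\top B\phi}{\|\phi\|^2}\Big]-\log\det B .$$
Take a minimizing sequence, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge1$. In case (b), $f$ is scale-invariant, so we may assume that $\lambda_k=1$.

Suppose that the sequence is unbounded. Along a subsequence, $\lambda_1\to\infty$, the orthonormal eigenvectors converge to $v_1,\dots,v_k$, and $\log\lambda_j/\log\lambda_1\to\theta_j$. Set $\theta_{k+1}=0$ and $V_j=\{v_1,\dots,v_j\}^\perp$.

If $j$ is the first index with $v_j^\top\phi\ne0$, then the logarithm in the integrand, divided by $\log\lambda_1$, has lower limit at least $\theta_j$. The integrand is nonnegative, so Fatou's lemma gives
$$\liminf\frac{f(B)}{\log\lambda_1}\ge\sum_{j=1}^k(\theta_j-\theta_{j+1})\big(r\,\mathbb P(\phi\notin V_j)-j\big).$$
The weights $\theta_j-\theta_{j+1}$ are nonnegative and sum to one, and in case (b) the last weight is zero. The right side is therefore positive. Then $f\to\infty$ along the subsequence, a contradiction.

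Thus a minimizer $B$ exists. Its derivative in every direction $vv^\top$ is nonnegative, which gives $r\,\mathbb E[\phi\phi^\top/\phi^\top B\phi]\succeq B^{-1}$. Hence $U=B^{1/2}$ satisfies $M_U\succeq I/r$. In case (b), $\operatorname{tr}M_U=1$ forces equality. ∎

**Lemma A.4.** *Let $r>1$, $C\succ0$, and let $U\in\mathbb R^{m\times k}$ have rank $k$.*

*(a) If $M_U\preceq I/r$, then*
$$\lambda_{\max}\big(U^\top H(C)^{-1}U\big)\le\frac{\lambda_{\max}(U^\top C^{-1}U)}{r-1},$$
$$\lambda_{\max}(U^\top\Lambda_{n,t}U)\le Z_{n,t}(r)\,\lambda_{\max}(U^\top C_0^{-1}U).$$

*(b) If $k=m$ and $M_U\succeq I/r$, then both inequalities hold in reverse, with $\lambda_{\min}$ in place of $\lambda_{\max}$.*

*Proof.* Let $B=UU^\top$. For $X\succ0$ and $\ell>0$, the inequality $\lambda_{\max}(U^\top X^{-1}U)\le\ell$ is equivalent to $\ell X\succeq B$. Since $\sigma=0$, each map $L_C$ is linear.

(a) Let $\ell=\lambda_{\max}(U^\top C^{-1}U)$, $u=U^\top\phi/\|U^\top\phi\|$ and $g=\|U^\top\phi\|\,\psi_C$. Then $\mathbb E[gu^\top]=U$, so
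$$0\preceq\mathbb E\big[(g-rUu)(g-rUu)^\top\big]=\mathbb E[gg^\top]-2rB+r^2UM_UU^\top\preceq\mathbb E[gg^\top]-rB .$$
It follows that
$$\ell H(C)=L_C(\ell C)\succeq L_C(B)=\mathbb E[gg^\top]-B\succeq(r-1)B .$$
This is the first inequality. The second follows by induction from (3), (6) and the subadditivity of $\lambda_{\max}$.

(b) Let $\ell=\lambda_{\min}(U^\top C^{-1}U)$, so that $\ell C\preceq B$. Since $M_U=U^\top J(B)U$, Lemma A.1 gives
$$\ell H(C)\preceq L_B(\ell C)\preceq H(B)=UM_U^{-1}U^\top-B\preceq(r-1)B .$$
This is the first inequality. The second follows by the same induction, using the superadditivity of $\lambda_{\min}$. ∎

**Proof for Theorem 3.2.** We have $M_U=I/m$ and $\lambda_{\max}(U^\top C_0^{-1}U)\le1/c_1$. Lemma A.4(a) gives $C_{n,t}\succeq c_1B/Z_{n,t}(m)$, which is the lower bound.

For the upper bound, put $\beta=1/(m-1)$, and let $z_j^t,w_j^t$ be the iterates of (5). By (6), $z_{n+1}^t=Z_{n,t}(m)$. The vectors $d_j^t=z_j^ta-w_j^t$ satisfy
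$$d_j^0=a,\qquad d_j^t=a+\beta\sum_{i<j}\xi_i\,d_i^{t-1},\qquad\xi_i=I-\psi_*(\phi_i)\phi_i^\top .$$
The vector $d_i^{t-1}$ depends only on $a$ and $x_1,\dots,x_{i-1}$. The matrix $\xi_i$ is bounded, centered and independent of these variables. Hence $a$ and the summands are mutually uncorrelated.

We claim that $\mathbb E[d_j^t(d_j^t)^\top]\preceq c_2z_j^tB$. This holds for $t=0$. Since $L_B(B)=H(B)=(m-1)B$, induction on $t$ gives
$$\mathbb E[d_j^t(d_j^t)^\top]\preceq c_2B+\beta^2\sum_{i<j}c_2z_i^{t-1}(m-1)B=c_2z_j^tB .$$
The prediction error is $\phi_{n+1}^\top d_{n+1}^t/z_{n+1}^t$ up to sign, so $R^{\rm F}_{n,t}\le c_2\operatorname{tr}(\Sigma B)/Z_{n,t}(m)$. The walk terms are square-integrable as in Appendix A.1, so $R^*_{n,t}\le R^{\rm F}_{n,t}$. ∎

### A.3 Proof for Theorem 3.3

**Part (a).** A Forster transform $U$ exists by Lemma A.3(b). The substitution $\phi\mapsto U^\top\phi$, $C\mapsto U^{-1}CU^{-\top}$ preserves (3) and multiplies every key by $U^{-1}$. We may therefore assume that $U=I$.

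Write $\beta=1/(m-1)$ and $Z_{n,t}=Z_{n,t}(m)$, and define
$$\mathcal T(X)=(m-1)H(X^{-1})^{-1},\qquad\omega(X)=\lambda_{\max}(X)-\lambda_{\min}(X).$$
Both maps are continuous and positively homogeneous, and $\omega$ is subadditive. Equation (3) becomes
$$\Lambda_{n,t}=\Lambda_{n-1,t}+\beta\,\mathcal T(\Lambda_{n-1,t-1}).$$
By Lemma A.4, $\mathcal T$ neither increases $\lambda_{\max}$ nor decreases $\lambda_{\min}$. By the same lemma, all the matrices $\Lambda_{n,t}/Z_{n,t}$ lie in one compact set $\mathcal K$ of positive definite matrices.

We first show that $\omega(X)>0$ implies $\omega(\mathcal TX)<\omega(X)$. Let $\mu=\lambda_{\max}(X^{-1})$. Then $X^{-1}\preceq\mu I-ww^\top$ for some $w\ne0$. By Lemma A.1,
$$H(X^{-1})\preceq L_I(X^{-1})\preceq\mu(m-1)I-\mathbb E[\xi_Iww^\top\xi_I^\top].$$
For $v\ne0$, we have
$$\|\phi\|^2\,v^\top\xi_Iw=(v^\top w)\|\phi\|^2-m(v^\top\phi)(w^\top\phi).$$
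This polynomial in $\phi$ is not identically zero. If $v^\top w\ne0$, evaluate it at a nonzero vector orthogonal to $v$. Otherwise, it is a product of nonzero linear forms. Since $\phi$ has a density, $\mathbb E[\xi_Iww^\top\xi_I^\top]\succ0$. Hence $\lambda_{\min}(\mathcal TX)>\lambda_{\min}(X)$, as required.

Fix $\delta>0$. By compactness, there is $\theta\in(0,1)$ such that $\omega(\mathcal TX)\le\theta\,\omega(X)$ for all $X\in\mathcal K$ with $\omega(X)\ge\delta$. Together with $\omega(\mathcal TX)\le\omega(X)$, this gives
$$\omega(\mathcal TX)-\delta\le\theta\big(\omega(X)-\delta\big)\qquad\text{for all }X\in\mathcal K .$$
Therefore $E_{n,t}=\omega(\Lambda_{n,t})-\delta Z_{n,t}$ satisfies $E_{n,t}\le E_{n-1,t}+\theta\beta E_{n-1,t-1}$. Its boundary values are at most $\omega(C_0^{-1})$. By induction,
$$\omega\Big(\frac{\Lambda_{n,t}}{Z_{n,t}}\Big)\le\delta+\omega(C_0^{-1})\,\frac{\sum_{s\le t}\binom ns(\theta\beta)^s}{\sum_{s\le t}\binom ns\beta^s}.$$
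Fix an integer $q\ge1$ and let $t\ge q$. The terms with $s<q$ contribute $O(1/n)$ to the fraction, by comparison with the term $s=q$ of the denominator. The remaining terms contribute at most $\theta^q$.

Since $q$ and $\delta$ are arbitrary, $\omega(\Lambda_{n,t}/Z_{n,t})\to0$ as $\min(n,t)\to\infty$. Thus $C_{n,t}/\lambda_{\max}(C_{n,t})\to I$. The key $\psi_C$ is continuous in $C$ and invariant under scaling of $C$, so $\psi_{C_{n,t}}\to\psi_I=\psi_*$.

**Part (b).** For $t\ge1$, Equation (3) gives
$$\Lambda_{n,t}=C_0^{-1}+\sum_{i=0}^{n-1}H(C_{i,t-1})^{-1}.$$
Since $C_{i,t-1}\preceq C_0$ and $H$ is monotone, $\Lambda_{n,t}\succeq nH(C_0)^{-1}$. Hence $C_{n,t}\to0$.

As $C\to0$, dominated convergence gives $J(C)\to\Sigma/\sigma^2$. Therefore $\psi_C(\phi)\to\Sigma^{-1}\phi$ and $H(C)^{-1}\to\Sigma/\sigma^2$. For $t\ge2$, we have $C_{i,t-1}\to0$, so $\Lambda_{n,t}/n\to\Sigma/\sigma^2$ and $nR^*_{n,t}\to\sigma^2m$.

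For $t=1$, write $\psi=\psi_{C_0}$ and $\xi=\xi_{C_0}$. Then
$$nR^*_{n,1}\to\operatorname{tr}\big(\Sigma H(C_0)\big)=\operatorname{tr}\big(\Sigma\,\mathbb E[\xi C_0\xi^\top]\big)+\sigma^2\operatorname{tr}\big(\Sigma\,\mathbb E[\psi\psi^\top]\big).$$
The first term is positive, since $\xi$ has rank at least $m-1$. The second is at least $\sigma^2m$, since
$$\mathbb E[\psi\psi^\top]-\Sigma^{-1}=\mathbb E\big[(\psi-\Sigma^{-1}\phi)(\psi-\Sigma^{-1}\phi)^\top\big]\succeq0 .\qquad∎$$

### A.4 Proof for Theorem 4.1

Since $r_2>\rho$, Lemma A.3(a) gives an invertible $U$ with $M_U\succeq I/r_2$. By Lemma A.4(b),
$$C_{n,t}\preceq\frac{UU^\top}{\lambda_{\min}(U^\top C_0^{-1}U)\,Z_{n,t}(r_2)},$$
which proves the upper bound.

For the lower bound, choose $\delta\in(0,1/\rho)$ with $1/\rho+2m\delta\le1/r_1$. Choose a subspace $V$ of codimension $k\ge1$ with $\mathbb P(\phi\notin V)\le k(1/\rho+\delta)$. Let the columns of $U_0$ form a basis of $V^\perp$.

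Preimages under $U_0^\top$ preserve codimension, so Lemma A.3(a) applies to $U_0^\top\phi$ with $1/r=1/\rho-\delta$. It yields $U=U_0U_1$ of rank $k$ with $M_U\succeq(1/\rho-\delta)I$. Since $\operatorname{tr}M_U=\mathbb P(\phi\notin V)$,
$$\lambda_{\max}(M_U)\le k(1/\rho+\delta)-(k-1)(1/\rho-\delta)\le1/r_1 .$$
Lemma A.4(a) now gives
$$C_{n,t}\succeq\frac{UU^\top}{\lambda_{\max}(U^\top C_0^{-1}U)\,Z_{n,t}(r_1)} .$$
This proves the lower bound, because $\operatorname{tr}(U^\top\Sigma U)>0$.

Finally, induction in (3) shows that $C_{n,t}=C_{n,n}$ for $t\ge n$. We have $Z_{n,n}(r)=(1-1/r)^{-n}$, and letting $r_1,r_2\to\rho$ gives the stated limit. ∎

### A.5 Proof for Theorem 4.2

For $S\subseteq[n]$ with $|S|\le t$, let $\Pi_S$ be the orthogonal projector onto the span of $(\phi_i)_{i\in S}$. Define
$$Q_S=f(|S|)(I-\Pi_S),\qquad f(s)=\begin{cases}m/(m-s)&\text{in case (a)},\\ \big(m/(m-1)\big)^s&\text{in case (b)}.\end{cases}$$

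**Lemma A.5.** *For $i\in S$, averaging $Q_S$ over $x_i$ gives $Q_{S\setminus\{i\}}$ almost surely.*

*Proof.* Let $s=|S|$ and $P=I-\Pi_{S\setminus\{i\}}$. In case (a), $P$ has rank $m-s+1$ almost surely, and $I-\Pi_S=P-uu^\top$ with $u$ uniform on the unit sphere of the range of $P$. The average of $I-\Pi_S$ is therefore $\frac{m-s}{m-s+1}P$. In case (b), $I-\Pi_S=P(I-\phi_i\phi_i^\top)$ has average $(1-1/m)P$. In both cases the factor equals $f(s-1)/f(s)$. ∎

**Proof for Theorem 4.2.** Define
$$D_S=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}Q_{S'},\qquad G=\frac1{W_{n,t}}\sum_{|S|\le t}D_S .$$
By Lemma A.5, averaging $D_S$ over any $x_i$ with $i\in S$ gives zero. Hence, for $|S|\le t$,
$$\mathbb E[G\mid x_S]=\frac1{W_{n,t}}\sum_{S'\subseteq S}D_{S'}=\frac{Q_S}{W_{n,t}}.\tag{8}$$

When $|S|=s$, the coefficients of the matrices $I-\Pi_{S'}$ in $D_S$ sum to the forward difference $\Delta^sf(0)$. In case (a), induction on $s$ gives
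$$\Delta^sf(j)=\frac{m\,s!}{(m-j)(m-j-1)\cdots(m-j-s)},$$
so $\Delta^sf(0)=1/\binom{m-1}{s}$. In case (b), $\Delta^sf(0)=(m-1)^{-s}$. In both cases, $W_{n,t}=\sum_{s\le t}\binom ns\Delta^sf(0)$. It follows that $G=\sum_{|S|\le t}\gamma_S(I-\Pi_S)$ for constants $\gamma_S$ that sum to one.

Set $\hat a=\sum_S\gamma_S\Pi_Sa$, whose error is $e=a-\hat a=Ga$. The vector $\Pi_Sa$ is the minimum-norm interpolant of the examples in $S$. Thus $\phi_{n+1}^\top\hat a$ is a predictor of degree at most $t$.

Since $a$ is standard Gaussian, $\mathbb E[a\mid x_S,y_S]=\Pi_Sa$. Conditioning first on $(a,x_S)$ and using (8), we obtain
$$\mathbb E[e\mid x_S,y_S]=\frac{Q_S\Pi_Sa}{W_{n,t}}=0\qquad\text{for }|S|\le t .$$
Hence $\phi_{n+1}^\top e$ is orthogonal to every predictor of degree at most $t$, and $\phi_{n+1}^\top\hat a$ is optimal among them. Moreover,
$$\mathbb E[ee^\top]=\mathbb E[ea^\top]=\mathbb E[G]=I/W_{n,t},$$
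so its relative risk is $1/W_{n,t}$.

It remains to approximate this predictor by frozen encoders. Write
$$\phi_{n+1}^\top\Pi_Sa=\sum_{i\in S}g_i(x_S,x_{n+1})\,y_i$$
with measurable $g_i$. Multiplying this sum by the indicator of $\{\max_i|g_i|\le L\}$ changes it by $o(1)$ in $L^2$ as $L\to\infty$, by dominated convergence. We may therefore take the $g_i$ to be bounded.

Linear combinations of indicators of measurable rectangles are dense in $L^2$ of any finite measure on a product space. Apply this to the law of the covariates weighted by $\|\phi_i\|^2$. Each $g_iy_i$ is then an $L^2$ limit of finite sums of products
$$y_i\prod_{j\in S\cup\{n+1\}}p_j(x_j)$$
with bounded $p_j$.

One coordinate of (1) computes such a product. It starts at position $i$, visits the other positions of $S$ in turn, and multiplies by $p_j$ at each position. It reaches the query after $|S|\le t$ steps and stays there. Finitely many coordinates run in parallel, and the post-transformer adds them. The infimum of the relative risk over frozen encoders is therefore $1/W_{n,t}$. ∎
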